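# Learning Reliable Paths in Acyclic Stochastic Graphs in Polynomial Time from End-to-End Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning automata for stochastic shortest path problems are rewarded when the length of the traversed path is at most a threshold. We show that, for each fixed $\epsilon$, this reward probability can be optimized to within $\epsilon$ in polynomial time, in the following sense. The graph is acyclic, its $m$ edges have independent lengths with arbitrary unknown distributions, and only total path lengths are observed. Using $m^{\mathrm{poly}(1/\epsilon)}$ trials and unit-cost real operations, a randomized algorithm produces a list of paths. Every path of the graph is stochastically dominated by a listed one, up to $\epsilon$ in probability and a prescribed shift $\tau>0$ in length. The cost depends on neither $\tau$ nor the distributions. For lengths in $\{0,\dots,U\}$, no shift is needed and one-bit responses to chosen thresholds suffice, at an extra factor polynomial in $\log U$. The results extend to graphs with cycles and nonnegative lengths if a trial may contain loops.

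*Keywords:* stochastic graph, shortest path problem, learning automata, on-time arrival, approximation scheme

## 1. Introduction

When edge lengths are fixed numbers, one path is best for every traveller. When they are random, the best path depends on the traveller's deadline and attitude to risk. Three questions then arise.

1. Which path is most likely to meet a given deadline?
2. Can a small set of paths serve all deadlines and all attitudes to risk?
3. Can such paths be found quickly when the distributions are unknown and only whole paths can be sampled?

Beigy and Meybodi [1] place a learning automaton at every node and reward the automata on a path $\pi$ when its sampled length $L_\pi$ is at most a moving threshold $T$. They aim to minimize the expected length with few samples and a short running time. Their environment, however, ranks paths by $\mathrm{Prob}[L_\pi\le T]$, which is a different order. A path of length 1 or 5 with equal probabilities has mean 3. A path of length 2 with probability 0.9, and 22 otherwise, has mean 4. The second is rewarded more often at every threshold between the two means. So the question of whether their environment can be learned efficiently is question 3.

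Earlier work falls into two classes. In the first, the edge distributions are known. The deadline criterion goes back to Frank [2]. Nikolova et al. [3] give a quasi-polynomial algorithm for normal lengths. Li and Deshpande [4] and Li and Yuan [5] give additive approximation schemes for general lengths, but enlarge the deadline by a factor $1+\epsilon$. For stochastic knapsack, the analogous enlargement is avoided in [6,7].

In the second class, the distributions are learned. Efficient algorithms that see only total lengths, such as [8,9], optimize a linear objective. Algorithms for general or risk-aware objectives, such as [10,11], see the length of every traversed edge.

These two lines cannot simply be combined, because edge distributions are not identifiable from path distributions. Moreover, where the linear theory subtracts means, one would have to divide characteristic functions, and these may vanish on whole intervals.

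This paper gives an approximation scheme for all three questions on acyclic graphs with independent edge lengths (Theorem 1). We know of no earlier polynomial-time guarantee for the deadline criterion with arbitrary distributions and end-to-end observations. The algorithm never recovers an edge distribution. It fixes a bounded number of edges, which it never deconvolves. It learns nearly deterministic routes between them, moving from coarse to fine resolution. A linear program then produces additive edge labels that can stand in for the unknown distributions.

Several ingredients are borrowed.

- Enumerating a few edges and summarizing the rest by rounded signatures follows [4,5].
- Probing by a prefix, an edge and a suffix follows [8].
- The output is an analogue of the approximate Pareto sets of [12].
- Lemma 1 uses Esseen's method [13], and Lemma 2 is in the tradition of Le Cam's convolution estimates [14].
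- Characteristic functions are used for network tomography in [15].

Section 2 fixes the model and notation. Section 3 gives the algorithm and its analysis. Section 4 derives consequences for one-bit responses and graphs with cycles, and Section 5 closes the paper.

## 2. Stochastic Graph, Measures, and Scales

### 2.1. *Stochastic Graph*

Let $G$ be a known directed acyclic graph with $m\ge2$ edges, source $v_s$ and destination $v_d$. A *path* runs from $v_s$ to $v_d$, and every edge lies on some path. A *route* is a directed path between any two nodes, possibly empty.

The edge lengths $L_e$ are independent real random variables. For a set $R$ of edges, $L_R=\sum_{e\in R}L_e$ has law $\mu_R$, distribution function $F_R$ and characteristic function $\phi_R$. The difference of two independent copies of $L_R$ is $\tilde L_R$, with law $\tilde\mu_R$.

A *trial* chooses a path $\pi$ and returns a fresh sample of $L_\pi$. An *operation* is an arithmetic operation, comparison, elementary function evaluation or uniform random draw on real numbers. The letters $C,c$ denote positive absolute constants that may change from line to line.

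### 2.2. *Measures*

Measures are finite real signed measures on $\mathbb R$, and **products of measures are convolutions**. The unit mass at $x$ is $[x]$, and $1=[0]$. Exponentials, logarithms and inverses are given by power series. We write $\check\Delta$ for the reflection of $\Delta$, $\hat\Delta(\omega)=\int e^{i\omega x}d\Delta(x)$ for its transform, and $\|\Delta\|$ for its total variation. The Kolmogorov norm $\|\Delta\|_K=\sup_x|\Delta((-\infty,x])|$ satisfies

$$\|\Delta\Gamma\|_K\le\|\Delta\|_K\|\Gamma\|.\tag{1}$$

### 2.3. *Scales*

A *scale* is a number $W>0$. Its *band* is $[-W,W]$, and $\langle\cdot\rangle$ denotes the average over $\omega$ in the band. We write $\Delta\equiv\Gamma$ if $\hat\Delta=\hat\Gamma$ on the band. The *concentration* and *spread* of $R$ are

$$q_R(W)=\mathrm{Prob}[W|\tilde L_R|\le1],\qquad D_R(W)=\sum_{e\in R}E\min(1,W^2\tilde L_e^2).$$

We omit $W$ when it is clear. Concentration is nonincreasing in $W$, spread is nondecreasing, and $D_R(2W)\le4D_R(W)$. On the band, $1-|\phi_e|^2=E(1-\cos\omega\tilde L_e)\le2D_e$, so

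$$|\phi_R|\ge|\phi_R|^2\ge1-2D_R.\tag{2}$$

Let $h_1(x)=(\cos x-\cos2x)/(\pi x^2)$ be the de la Vallée Poussin kernel. Four measures are attached to a scale.

- $\kappa$ is the Cauchy law, with density proportional to $1/(1+W^2x^2)$.
- $z$ is the law with density proportional to $(\sin(Wx/4)/x)^4$. Its transform vanishes off the band and is at least $c$ on $[-W/2,W/2]$. In particular, $\Delta\equiv\Gamma$ implies $z\Delta=z\Gamma$.
- $h$ has density $Wh_1(Wx)$, so $h\equiv1$.
- $\partial$ has density $-Wh_1'(Wx)$. Its transform is $i\omega/W$ on the band, so $e^{y\partial}\equiv[y/W]$.

The variation measures satisfy $|h|,|\partial|\le C\kappa$.

## 3. The Proposed Algorithm

The inputs are $G$, $\epsilon$ and $\tau>0$. By decreasing $\epsilon$, we may assume that $1/\epsilon$ is an integer larger than a suitable absolute constant. Put

$$\alpha=\epsilon^5,\quad\rho=\alpha^9,\quad\eta=\alpha^{13},\quad k=\alpha^{-16},\quad\xi=\alpha/k,\quad b=2^{-k},\quad a=\alpha b^2,$$

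$$\gamma=\frac{\eta}{2m},\quad\delta=(a\gamma)^2,\quad J=\lceil\log_2(1/\delta)\rceil,\quad\delta_0=\delta^2a^{4J},\quad W_{\max}=\frac1{\alpha\tau}.$$

Trials are used only to form *estimates*. An estimate of a path $P$ is a probability measure with $O(1/\delta_0)$ atoms that is within $\delta_0$ of $\mu_P$ in Kolmogorov norm. It is formed once and stored. A *magnitude* of $P$ is the distance between two, possibly equal, atoms of its estimate.

A *skeleton* $H$ is a set of fewer than $k$ edges on a common path. It leaves $|H|+1$ *gaps*, before, between and after its edges. Since $G$ is acyclic, any choice of one route across each gap completes $H$ to a path.

The algorithm makes one run for each skeleton. For each gap it keeps a subgraph, initially the union of all routes across the gap. For each node $v$ of the subgraph it keeps a route $A_v$ from the start of the gap to $v$ and a route $B_v$ from $v$ to the end. These are initially arbitrary.

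The *base route* $R^0$ of a gap is the route $B_v$ of its starting node. The base routes and $H$ form a path $P^0$, with law $\mu_0$. An edge $e=(u,v)$ has two *test routes*,

$$R_e=A_u\,e\,B_v,\qquad R_u=A_uB_u.$$

For a test route $Q$, let $P[Q]$ be $P^0$ with $Q$ substituted in its gap.

A run consists of stages at increasing scales. To start, take one path through each edge of $G$, let $x$ be their largest magnitude, and set $W=\min(W_{\max},\gamma/x)$, where $\gamma/0=\infty$. In a stage at scale $W$, define

$$\nu=z\mu_0,\qquad N(\Delta)=\|\nu\Delta\|_K,\qquad\chi=\min(1,|\hat\nu|/b).$$

The stage has six steps.

**Step 1 (grid).** With $P$ ranging over the paths $P[Q]$, let

$$\Lambda=\sum_P\Big(\kappa\mu_P\check\mu_0+\sum_{j=1}^J(a^{-3}\kappa\tilde\mu_P\tilde\mu_0)^j\Big).$$

Find a finite nonempty set $\mathcal X$ such that every interval disjoint from $\mathcal X$ has $\Lambda$-mass at most $\delta$.

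**Step 2 (test).** A test route $Q$ *passes* if there are $\sigma\in\mathcal X$ and a measure $\zeta$ on $\mathcal X$ with

$$\|\zeta\|\le\alpha^8,\qquad\big\|[-\sigma]z\mu_{P[Q]}-\nu(1+\zeta)\big\|_K\le3\delta.\tag{3}$$

If so, record $\sigma(Q)=\sigma$ and $g(Q)=\log(1+\zeta)$. Delete each edge unless both its test routes pass. Then delete the nodes and edges that no longer lie on a route across their gap.

**Step 3 (weights).** For each remaining edge $e=(u,v)$, put $g_e=g(R_e)-g(R_u)$. Compute a number $w_e$ within $\gamma$ of $-\langle\chi\,\mathrm{Re}\,\hat g_e\rangle$.

**Step 4 (fit).** Find numbers $y_e\in[-1,1]$ and $p_v\in[0,2\alpha^4]$, and measures $\lambda_e,\psi_v$ on $\mathcal X$ of norm at most 1, such that every remaining edge $e=(u,v)$ satisfies

$$N(g_e-y_e\partial-\lambda_e-\psi_v+\psi_u)\le23\delta,\qquad\alpha^4\|\lambda_e\|\le w_e+2\gamma+p_u-p_v.\tag{4}$$

Put $s_e=\sigma(R_e)-\sigma(R_u)+y_e/W$. We write $w_R,s_R,\lambda_R$ for sums over the edges of $R$.

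**Step 5 (list).** In each gap, try every set of at most $3/\xi$ points of $\mathcal X$. The points and the complementary open intervals divide $\mathbb R$ into $r\le6/\xi+1$ cells. The *signature* of an edge consists of:

- the masses of the positive and negative parts of $\lambda_e$ in each cell, rounded down to multiples of $\xi/(mr)$;
- $w_e$, rounded down to a multiple of $\gamma$.

Signatures add along routes. For each attainable signature, find by dynamic programming a route across the gap with least $s_R$. Add to the output list every path formed from $H$ and one such route per gap.

**Step 6 (next scale).** Replace each $A_v$ and $B_v$ by a route of least $w$-weight in the current subgraph.

The run also keeps a set of paths called *witnesses*. Renew this set at the first stage, and whenever the estimate of a witness $P$ gives $q_P(W)<3a/2$. The new witnesses are this stage's paths $P^0$ and $P[R_e]$, for all remaining edges $e$.

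Let $x$ be the largest magnitude of a witness that is at most $1/W$. The next scale is

$$W'=\min\{W_{\max},\max(2W,\gamma/x)\}.$$

**Algorithm 1.**

```
Input:  acyclic graph G, accuracy ε, shift τ
Output: a list of paths
for each skeleton H do
    initialize the subgraphs, the routes and the scale W
    repeat at most δ0^(-3) times
        perform Steps 1 to 5, ending the run if a gap has
            no route left or system (4) is infeasible
        if W = Wmax then end the run
        perform Step 6 and set W to W'
    end repeat
end for
```

The Kolmogorov norms in (3) and (4) are evaluated from estimates. Lemma 3 shows that the resulting error is at most $\delta$. Two analytic lemmas precede the main result.

**Lemma 1.** *At every scale the following hold.*

*(a) $\langle|\hat\Delta|^2\rangle\le C\|\Delta\|\,\|\Delta\|_K$.*

*(b) $cq_R\le\langle|\phi_R|^2\rangle\le Cq_R$. Consequently $q_R(2W)\ge cq_R(W)$, and $q_Y\ge cq_R$ for $Y\subseteq R$.*

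*(c) $q_R\le CD_R^{-1/2}$.*

*(d) If $0\le\chi\le1$ and $\langle\chi\rangle\ge\alpha$, then*

$$\langle\chi(1-\cos\omega x)\rangle\ge c\alpha^3\min(1,W^2x^2),\qquad\langle\chi(1-|\phi_R|)\rangle\ge c\alpha^3\min(1,D_R).$$

**Proof:** The function $(1-W|x|)_+$ has a nonnegative transform, which is at least $c/W$ on the band. Hence

$$\langle|\hat\Delta|^2\rangle\le C\iint(1-W|x-y|)_+\,d\Delta(x)\,d\Delta(y).$$

Integration by parts bounds the inner integral by $2\|\Delta\|_K$, which gives (a). Taking $\Delta=\mu_R$ gives the upper bound in (b). The lower bound follows from

$$2\big\langle(1-|\omega|/W)|\phi_R|^2\big\rangle=E\left(\frac{\sin(W\tilde L_R/2)}{W\tilde L_R/2}\right)^2.$$

For $x\ne0$, put $u_x=(1-\cos\omega x)/\min(1,W^2x^2)$, which lies in $[0,2]$ on the band. We have $1-\cos y\ge2\,\mathrm{dist}(y,2\pi\mathbb Z)^2/\pi^2$. The fraction of the band where $\mathrm{dist}(\omega x,2\pi\mathbb Z)\le t$ is at most $t/\min(1,W|x|)$. So the fraction where $u_x\le t^2$ is at most $3t$. This gives

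$$\langle e^{-Du_x}\rangle\le CD^{-1/2},\qquad\langle\chi u_x\rangle\ge(\alpha/2)(\alpha/6)^2.$$

The second bound is the first part of (d).

If $D_R>0$, then $\sum_{e\in R}(1-|\phi_e|^2)=D_R\bar u$, where $\bar u$ is a mixture of the functions $u_x$. Thus $|\phi_R|^2\le e^{-D_R\bar u}$. Jensen's inequality and (b) give (c). Also $1-|\phi_R|\ge\min(1,D_R)\bar u/4$, which completes (d). ∎

**Lemma 2.** *At every scale there are real centres $t_e$ with the following property. Suppose $D_R\le\alpha^4$, and put*

$$t_R=\sum_{e\in R}t_e,\qquad\bar\mu_R=[-t_R]\mu_R,\qquad\beta_R=h(\bar\mu_R-1),\qquad\ell_R=\log(1+\beta_R).$$

*Then $\|\beta_R\|,\|\ell_R\|\le CD_R$, and*

$$\mu_R\equiv[t_R]e^{\ell_R},\qquad\ell_R\equiv\sum_{e\in R}\ell_e,\qquad\bar\mu_R([-2/W,2/W])\ge\tfrac12.$$

**Proof:** Rescale so that $W=1$. For an edge with $D_e\le\alpha^4$, conditioning on the second copy of $L_e$ gives $x_0$ with $E\min(1,(L_e-x_0)^2)\le D_e$. Let $A$ be the event $|L_e-x_0|\le1$. Put $t_e=E[L_e\mid A]$ and $X=L_e-t_e$. Then

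$$\mathrm{Prob}[A^c]\le D_e,\qquad E[X;A]=0,\qquad E[X^2;A]\le D_e.$$

The density of $\beta_e$ is $E[h_1(\cdot-X)-h_1]$. Taylor's formula gives $\|h_1(\cdot-y)-h_1+yh_1'\|_{L^1}\le Cy^2$. Hence $\|\beta_e\|\le CD_e$. Telescoping the product $\bar\mu_R=\prod_e\bar\mu_e$ gives $\|\beta_R\|\le\sum_e\|\beta_e\|$, and the logarithmic series then bounds $\|\ell_R\|$.

The first congruence holds because $h\equiv1$. The second holds because, on the band, both transforms are small logarithms of the same function. Finally,

$$\tfrac12\mathrm{Prob}[|L_R-t_R|>2]\le\big\langle1-\mathrm{Re}\,\hat{\bar\mu}_R\big\rangle\le\|\beta_R\|\le\tfrac14.\qquad∎$$

**Theorem 1.** *Let $G$ be acyclic with $m\ge2$ edges and independent real edge lengths. Let $0<\epsilon\le1/2$ and $\tau>0$. Algorithm 1 uses $m^{\mathrm{poly}(1/\epsilon)}$ trials and operations, whatever $\tau$ and the distributions are. With probability at least $9/10$, its list contains for every path $\pi$ a path $\pi'$ such that*

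$$F_{\pi'}(x+\tau)\ge F_\pi(x)-\epsilon\qquad\text{for all }x\in\mathbb R.$$

**Outline of the Proof:** Lemma 3 bounds the cost and the numerical errors. We then associate a skeleton with each path $\pi$ and define when a stage is sound for $\pi$. Lemmas 4 to 7 show that a sound stage lists a path that approximately dominates $\pi$ after smoothing by $z$. Lemma 8 shows that the stages stay sound until the smoothing is harmless.

**Lemma 3.** *Algorithm 1 can be implemented with $m^{\mathrm{poly}(1/\epsilon)}$ trials and operations. With probability at least $9/10$, all estimates, grids and weights have their stated accuracy, and the Kolmogorov norms in (3) and (4) are evaluated within $\delta$, uniformly over the admissible variables.*

**Proof:** We have $J=O(k+\log m)$ and $1/\delta_0=m^{O(k^2)}$. There are at most $(m+1)^k$ runs, each with at most $\delta_0^{-3}$ stages and at most $2m$ test routes per stage.

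A measure $\Delta$ can be *compressed* by placing equal atoms at quantiles of its positive and negative parts. This leaves $O(1/\delta_0)$ atoms, does not increase the norm, and has Kolmogorov error at most $\delta_0\|\Delta\|/2$. The empirical law of $n$ trials has Kolmogorov error above $t$ with probability at most $2e^{-2nt^2}$ [16]. Compressing it gives an estimate.

Compress $z,\kappa,\partial$, and compress again after each convolution. Truncate logarithmic series after $\lceil\log_2(1/\delta_0)\rceil$ terms. By (1), this computes $\nu$, $z\mu_P$ and $g_e$ with Kolmogorov error $O(\delta_0)$. It computes $\Lambda$ with error $O(mJ^2a^{-3J}\delta_0)\le\delta/2$. The atoms of the computed $\Lambda$, together with 0, therefore form a valid grid.

The variables in (3) and (4) have bounded norms, so (1) gives the claimed uniform accuracy. After these substitutions, (3) for fixed $\sigma$ and (4) are linear programs of size $\delta_0^{-O(1)}$. Positions of atoms enter only through their order. Masses and weights can be taken to be rationals of polynomial length. The programs are thus solvable in $\delta_0^{-O(1)}$ operations.

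For $w_e$, average the bounded integrand over $\delta_0^{-O(1)}$ random frequencies. By Lemma 1(a), using the computed $\nu$ changes the integral by at most $C\sqrt{\delta_0}/b\le\gamma/2$. Hoeffding's inequality controls the sampling error. Increasing the sample sizes by a logarithmic factor permits a union bound over all estimates and weights.

In each gap, Step 5 tries at most $(|\mathcal X|+1)^{3/\xi}$ point sets, with $(m/\xi)^{O(1/\xi)}$ signatures for each. It combines at most $k$ gaps. All these quantities are $m^{\mathrm{poly}(1/\epsilon)}$. ∎

From now on we assume the event of Lemma 3 and fix an arbitrary path $\pi$.

If $q_\pi(W_{\max})\ge\epsilon^3$, put $W^*=W_{\max}$. Otherwise let $W^*$ be the smallest number of the form $2^{-j}W_{\max}$ with $q_\pi(W^*)<\epsilon^3$. It exists because $q_\pi(W)\to1$ as $W\to0$. In both cases, Lemma 1 gives

$$q_\pi(W^*)\ge c\epsilon^3,\qquad D_\pi(W^*)\le C\epsilon^{-6}\le\alpha^{-2}.\tag{5}$$

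Scan $\pi$ from the source, collecting edges into a piece. Whenever the next edge would raise the spread of the piece at scale $W^*$ above $\eta$, put that edge into $H$ and begin a new piece. Then $|H|\le\alpha^{-15}<k$. In each gap, $\pi$ follows a route $R^*$ with $D_{R^*}(W^*)\le\eta$.

We study the run for this skeleton. A stage at scale $W$ is *sound* if, at its beginning:

- $q_H(W)\ge\epsilon^4$;
- each $R^*$ lies in the subgraph of its gap;
- each $R^*$, and the routes $A_v,B_v$ of its nodes, have spread at most $\rho$.

Consider a sound stage. If a path $P\supseteq H$ has spread at most $1/4$ in every gap, then $|\phi_P|\ge b|\phi_H|$ on the band by (2). Lemma 1(b) then gives

$$q_P\ge cb^2\epsilon^4\ge2a.\tag{6}$$

This applies to $P^0$. In particular $\chi\ge|\hat z||\phi_H|$, so $\langle\chi\rangle\ge cq_H(W/2)\ge\alpha$, and Lemma 1(d) is available. Lemma 1(a) also gives

$$\|M\|\le3\ \text{ and }\ \|M\|_K\le16\delta\quad\Longrightarrow\quad\langle|\hat M|\rangle/b\le\gamma.\tag{7}$$

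**Lemma 4.** *In a sound stage, let $Q$ be a test route with $D_Q\le\alpha^4$.*

*(a) Some $\sigma\in\mathcal X$ satisfies $W|t_Q-t_{R^0}-\sigma|\le\rho$.*

*(b) Each of the measures*

$$\ell_Y\quad(Y\subseteq Q),\qquad e^{y\partial}(1+\beta_Q)(1+\beta_{R^0})^{-1}-1\quad(|y|\le\rho)$$

*is within Kolmogorov distance $2\delta$ of a measure on $\mathcal X$ of no larger norm.*

**Proof:** Translation by at most $2/W$ changes the density of $\kappa$ by a bounded factor. So a probability measure $\mu$ with mass $p$ in $[-2/W,2/W]$ satisfies $\kappa\mu\ge cp\kappa$. Put $P=P[Q]$. By (6), Lemma 1(b) and Lemma 2,

$$\kappa\mu_P\check\mu_0=[t_Q-t_{R^0}]\,\kappa\,\bar\mu_Q\,\check{\bar\mu}_{R^0}\,\tilde\mu_{P\setminus Q}\ge ca\,[t_Q-t_{R^0}]\kappa.$$

The interval of radius $\rho/W$ about $t_Q-t_{R^0}$ therefore has $\Lambda$-mass at least $ca\rho>\delta$. This proves (a).

For $Y\subseteq Q$, factor $\tilde\mu_P=\bar\mu_Y\check{\bar\mu}_Y\tilde\mu_{P\setminus Y}$. The same reasoning gives

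$$\kappa\tilde\mu_P\tilde\mu_0\ge ca^2\kappa(\bar\mu_Y+1).$$

This also holds for $Y=R^0$, by factoring $\tilde\mu_0$ instead. Hence $|\beta_Y|$, $|\beta_{R^0}|$ and $|y\partial|$ are all at most $\frac13a^{-3}\kappa\tilde\mu_P\tilde\mu_0$.

Each measure in (b) is a power series in at most three of these variables. It has no constant term, its coefficients have modulus at most 1, and each variable has norm at most $1/6$. There are at most $3^j$ monomials of degree $j$. So the terms of degree at most $J$ are together dominated by $\Lambda$, and the others have total norm at most $2^{-J}\le\delta$.

The measure thus has variation at most $2\delta$ on each interval complementary to $\mathcal X$. Moving the mass of each such interval to one of its endpoints proves (b). ∎

**Lemma 5.** *In a sound stage, every test route of spread at most $3\rho$ passes, so no edge of $\pi$ is deleted. Conversely, if $Q$ passes, then $D_Q\le\alpha^4$, and $y(Q)=W(t_Q-t_{R^0}-\sigma(Q))$ satisfies*

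$$|y(Q)|\le C\sqrt\alpha,\qquad N\big(g(Q)-y(Q)\partial-\ell_Q+\ell_{R^0}\big)\le8\delta.$$

**Proof:** Whenever $D_Q\le\alpha^4$ and $y=W(t_Q-t_{R^0}-\sigma)$, Lemma 2 gives

$$[-\sigma]z\mu_{P[Q]}=\nu e^{g^*},\qquad\text{where }g^*=y\partial+\ell_Q-\ell_{R^0}.\tag{8}$$

If $D_Q\le3\rho$, take $\sigma$ from Lemma 4(a). Then $\|e^{g^*}-1\|\le C\rho\le\alpha^8$. Lemma 4(b) supplies an admissible $\zeta$ for which the true Kolmogorov norm in (3) is at most $2\delta$. So $Q$ passes.

Now let $Q$ pass with $\sigma$ and $\zeta$. The true Kolmogorov norm in (3) is at most $4\delta$. Put $f=e^{-i\omega\sigma}\phi_Q/\phi_{R^0}$ on the band. The measure in (3) has transform $\hat\nu(f-1-\hat\zeta)$, so (7) gives

$$\langle\chi|f-1|\rangle\le\alpha^8+\gamma.$$

By (2), $1-|\phi_Q|\le2\rho+|f-1|$. Lemma 1(d) now yields $D_Q\le C\alpha^5\le\alpha^4$.

Lemma 2 therefore applies to $Q$. With $y=y(Q)$, it gives $|f-e^{i\omega y/W}|\le C\alpha^4$. Hence $\langle\chi(1-\cos(\omega y/W))\rangle\le C\alpha^4$, and Lemma 1(d) gives $|y|\le C\sqrt\alpha$.

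Thus $\zeta^*=e^{g^*}-1$ has norm at most $1/2$, and $\log(1+\zeta^*)=g^*$. By (8), $N(\zeta-\zeta^*)\le4\delta$. The difference $\log(1+\zeta)-\log(1+\zeta^*)$ is $\zeta-\zeta^*$ times a series of norm at most $\sum_{j\ge0}2^{-j}=2$. Inequality (1) finishes the proof. ∎

For a remaining edge $e=(u,v)$, put $y_e^*=y(R_e)-y(R_u)$. Subtracting the conclusions of Lemma 5 for its two test routes gives

$$N(g_e-y_e^*\partial-\ell_e-\ell_{B_v}+\ell_{B_u})\le16\delta.\tag{9}$$

Here and in the next two lemmas, $B_u$ and $B_v$ are the routes held at the beginning of the stage.

**Lemma 6.** *In a sound stage, the following hold after Step 2.*

*(a) If routes $R,R'$ in a subgraph have the same ends and $w_{R'}\le w_R+\eta$, then $D_{R'}\le C\alpha^{-3}(D_R+\eta)$.*

*(b) System (4) is feasible, and every solution has $\sum_{e\in R^*}\|\lambda_e\|\le3$ in each gap.*

**Proof:** Put $\bar w_Y=-\langle\chi\log|\phi_Y|\rangle$, which is additive over edges. If every edge of $Y$ has spread at most $\alpha^4$, then Lemma 1(d) and (2), applied edge by edge, give

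$$c\alpha^3D_Y\le\bar w_Y\le2D_Y.\tag{10}$$

By Lemma 5, this covers all remaining edges and the routes $B_u,B_v$ of their ends. On the band, $\hat\partial$ is imaginary and $\mathrm{Re}\,\hat\ell_Y=\log|\phi_Y|$. So (7) and (9) give

$$|w_e-\bar w_e-\bar w_{B_v}+\bar w_{B_u}|\le2\gamma.\tag{11}$$

The node terms telescope along a route. In (a), we obtain $\bar w_{R'}\le\bar w_R+3\eta$, and (10) proves the claim.

For feasibility, take $y_e=y_e^*$ and $p_v=\bar w_{B_v}\le2\alpha^4$. Let $\lambda_e$ and $\psi_v$ be the approximations of $\ell_e$ and $\ell_{B_v}$ from Lemma 4(b). By (9), the true value of $N$ in (4) is at most $22\delta$. By (10), $\alpha^4\|\lambda_e\|\le C\alpha^4D_e\le\bar w_e$, so (11) gives the second constraint.

For an arbitrary solution, sum the second constraint along $R^*$. By (10) and (11), $w_{R^*}\le\bar w_{R^*}-\bar w_{R^0}+\eta\le2\rho+\eta$. Therefore

$$\alpha^4\sum_{e\in R^*}\|\lambda_e\|\le2\rho+2\eta+2\alpha^4\le3\alpha^4.\qquad∎$$

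**Lemma 7.** *A sound stage lists a path $\pi'$ such that, for some $d\ge0$,*

$$\|z([d]\mu_{\pi'}-\mu_\pi)\|_K\le C\alpha.\tag{12}$$

**Proof:** Fix a gap and write $R=R^*$. The measure $\sum_{e\in R}|\lambda_e|$ has mass at most 3. Scan $\mathcal X$ from the left, selecting a point whenever the mass accumulated since the last selection exceeds $\xi$. This selects at most $3/\xi$ points and leaves mass at most $\xi$ in each open cell.

For these points, Step 5 finds a route $R'$ with the signature of $R$ and with $d_R=s_R-s_{R'}\ge0$. In each cell, the positive masses of the two routes differ by at most $\xi/r$, and so do the negative masses. In a half-line, the whole cells thus contribute at most $2\xi$ to $\lambda_{R'}-\lambda_R$, and a partial cell contributes at most $4\xi$. Hence

$$\|\lambda_{R'}-\lambda_R\|_K\le6\xi.$$

Also $w_{R'}\le w_R+\eta$, so $D_{R'}\le\alpha^4$ by Lemma 6(a).

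Put $t=t_{R'}-t_R+d_R$ and $\Gamma=Wt\,\partial+\ell_{R'}-\ell_R$. Then $[d_R]\mu_{R'}\equiv\mu_Re^\Gamma$. The definitions give

$$y_e^*-y_e=W(t_e+t_{B_v}-t_{B_u}-s_e).$$

For each edge, subtract the measure in (9) from the measure in (4). The result has $N$-value at most $16\delta+24\delta$. Sum along $R'$ and subtract the sum along $R$. All node terms cancel, leaving

$$N\big(\Gamma-(\lambda_{R'}-\lambda_R)\big)\le80m\delta.$$

Let $N_H(\Delta)=\|z\mu_H\Delta\|_K$. Clearly $N_H\le\|\cdot\|_K$. Moreover $\mu_H\equiv\mu_0\prod[-t_{R^0}]e^{-\ell_{R^0}}$, where the product is over the gaps and each factor has norm at most 2. So $N_H\le N/b$, and

$$N_H(\Gamma)\le80m\delta/b+6\xi\le7\xi.$$

The large factor $1/b$ multiplies only the fitting error, and not the signature error. Next,

$$e^\Gamma-1\equiv\Gamma\int_0^1[\theta t]\,e^{\theta(\ell_{R'}-\ell_R)}\,d\theta,$$

and the integral has norm at most 2. Hence $N_H([d_R]\mu_{R'}-\mu_R)\le14\xi$.

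Replace the routes of $\pi$ one gap at a time, and let $d$ be the sum of the numbers $d_R$. At each replacement the other gaps contribute a probability measure. By (1), the total error is at most $14k\xi=14\alpha$. ∎

**Lemma 8.** *The run for $H$ reaches a sound stage with $W\ge W^*$.*

**Proof:** *The first stage is sound.* Let $x$ be the magnitude that defines the first scale, and let $P$ be the path chosen through an edge $e$. Since $\tilde L_{P\setminus e}$ is symmetric and independent of $\tilde L_e$,

$$\mathrm{Prob}[|\tilde L_e|>x]\le2\,\mathrm{Prob}[|\tilde L_P|>x]\le2\delta.$$

As $Wx\le\gamma$, we get $D_e\le\gamma^2+2\delta\le\eta/m$ and $q_H\ge1-2m\delta$.

*A change of scale is controlled.* We claim that after a sound stage, every remaining edge $e$ and the skeleton satisfy

$$D_e(W')\le4D_e(W)+2\gamma,\qquad q_H(W')\ge q_H(2W)-\gamma.\tag{13}$$

This is immediate if $W'\le2W$. Otherwise put $x'=\gamma/W'$. No witness has a magnitude in $(x',1/W]$. So every witness $P$ satisfies

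$$\mathrm{Prob}[x'<|\tilde L_P|\le1/W]\le\delta.$$

It also has $q_P(W)\ge a$, either by the check in Step 6 or, after a renewal, by (6) and Lemma 5. Thus $q_P(1/x')\ge a/2$. For $Y\subseteq P$, Lemma 1(b) gives $\mathrm{Prob}[|\tilde L_{P\setminus Y}|\le x']\ge ca$. By independence,

$$\mathrm{Prob}[2x'<|\tilde L_Y|\le1/(2W)]\le C\delta/a\le\gamma.$$

The subgraphs only shrink, so each remaining edge lies on a witness. Taking $Y=\{e\}$ gives

$$D_e(W')\le4\gamma^2+\gamma+\mathrm{Prob}[|\tilde L_e|>1/(2W)]\le2\gamma+4D_e(W).$$

Taking $Y=H$ gives the other half of (13).

*Soundness persists.* Suppose the stage at $W<W^*$ is sound. By Lemmas 5 and 6, the run does not end in Steps 2 to 4, and every $R^*$ survives. We have $D_{R^*}(W)\le\eta$. Compare the new $A_v,B_v$, for $v$ on $R^*$, with the corresponding parts of $R^*$. Lemma 6(a) bounds their spread at scale $W$ by $C\alpha^{10}$. By (13), these routes and $R^*$ have spread at most $C\alpha^{10}+\eta\le\rho$ at scale $W'$. By (5), (13) and Lemma 1(b),

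$$q_H(W')\ge c\epsilon^3-\gamma\ge\epsilon^4.$$

So the next stage is sound.

*The stage limit is not reached.* Suppose a witness causes a renewal in a sound stage. Then $q_P<2a$, so by (6) one of its routes has spread above $1/4$. That route had spread at most $\alpha^4$ when the witness was chosen. The total spread of all edges is nondecreasing and at most $m$. Hence there are at most $5m+1$ witness sets.

Each set has $O(m\delta_0^{-2})$ magnitudes. After a positive magnitude $x$ is used in Step 6, either $Wx\ge\gamma$ or $W=W_{\max}$. It can be used only while $Wx\le1$, and the scale at least doubles until it reaches $W_{\max}$. So it is used $O(\log(1/\gamma))$ times. Using $x=0$ leads directly to $W_{\max}$. The number of stages up to the first with $W\ge W^*$ is therefore $O(m^2\delta_0^{-2}\log(1/\gamma))<\delta_0^{-3}$. ∎

**Proof of Theorem 1:** Lemma 3 gives the cost and the probability. Its event does not depend on $\pi$. Take the stage from Lemma 8, and take $\pi'$ and $d\ge0$ from Lemma 7. By the definition of $W^*$, either $q_\pi(W)<\epsilon^3$ or $W=W_{\max}$.

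Suppose $q_\pi(W)<\epsilon^3$. For a probability measure $\mu$, let $S(\mu)$ be the supremum of its masses on closed intervals of length $1/W$. The law $z$ has mass at least $c$ in $[-1/W,1/W]$ and first absolute moment at most $C/W$. Hence

$$S(z\mu)\le S(\mu)\le CS(z\mu),\qquad\|z\mu-\mu\|_K\le CS(\mu).$$

We have $S(\mu_\pi)^2\le q_\pi<\epsilon^3$. By (12), also $S(\mu_{\pi'})\le C\epsilon^{3/2}$. Removing $z$ from (12) gives

$$\|[d]\mu_{\pi'}-\mu_\pi\|_K\le C\epsilon^{3/2}\le\epsilon.$$

Since $d\ge0$, it follows that $F_{\pi'}(x)\ge F_\pi(x)-\epsilon$ for all $x$.

Suppose instead that $W=W_{\max}$. An independent variable $Z$ with law $z$ has $\mathrm{Prob}[|Z|>\tau/2]\le C\alpha$. By (12),

$$\begin{aligned}F_{\pi'}(x+\tau)&\ge\mathrm{Prob}[L_{\pi'}+d+Z\le x+\tau/2]-C\alpha\\&\ge\mathrm{Prob}[L_\pi+Z\le x+\tau/2]-C\alpha\\&\ge F_\pi(x)-C\alpha.\end{aligned}$$

Since $C\alpha\le\epsilon$, the theorem follows. ∎

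## 4. Consequences

A *one-bit trial* chooses a path $\pi$ and a threshold $T$, and reveals only whether a fresh sample of $L_\pi$ is at most $T$. This is the response received by the automata of [1], with the threshold left to the learner.

**Corollary 1.** *Let $G$ be acyclic with independent lengths in $\{0,\dots,U\}$, where $U\ge2$ is known. With $m^{\mathrm{poly}(1/\epsilon)}(\log U)^{O(1)}$ one-bit trials and operations, one can build a table that has the following property with probability at least $4/5$. For every nonincreasing $u:\mathbb Z\to[0,1]$, the table yields, without further trials, a path $\pi'$ with*

$$Eu(L_{\pi'})\ge\max_\pi Eu(L_\pi)-\epsilon.$$

*In particular, for every deadline $T$ it yields a path with $F_{\pi'}(T)\ge\max_\pi F_\pi(T)-\epsilon$.*

**Proof:** We first form estimates from one-bit trials. Let $n=\lceil2/\delta_0\rceil$. For each $j=1,\dots,n$, run a binary search on $\{0,\dots,mU\}$, estimating each required value of $F_P$ within $1/n$. This finds $x_j$ with

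$$F_P(x_j-1)\le(j+1)/n,\qquad F_P(x_j)\ge(j-1)/n.$$

The uniform law on $x_1,\dots,x_n$ is within $2/n$ of $\mu_P$ in Kolmogorov norm. Hoeffding's inequality and a union bound control the failures, as in Lemma 3.

Apply Theorem 1 with accuracy $\epsilon/3$ and $\tau=1/2$. At integer $x$ we have $F_{\pi'}(x+1/2)=F_{\pi'}(x)$, so the shift disappears. Tabulate the law of each listed path within Kolmogorov distance $\epsilon/3$. Given $u$, choose the path with the best tabulated expectation. The claim follows from $Eu(L)=\int_0^1\mathrm{Prob}[u(L)>\theta]\,d\theta$, because each event is empty, certain, or of the form $\{L\le x\}$. ∎

**Corollary 2.** *Theorem 1 and Corollary 1 hold for directed graphs with cycles and nonnegative edge lengths, provided a trial may follow any walk from $v_s$ to $v_d$ with fewer edges than the graph has nodes, and every edge traversal draws an independent length. The paths returned are simple.*

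**Proof:** Make one copy of each node for each number of steps, and merge the copies of $v_d$. The resulting graph is acyclic, has $O(m^2)$ edges with independent lengths, and represents every simple path. Run the algorithm on it and erase the loops of each returned walk. Erasing loops can only increase the distribution function. ∎

Three points delimit these results.

1. The success probability in Theorem 1 can be raised to $1-p$ by uniting the lists of $O(\log(1/p))$ independent executions.
2. The threshold must be allowed to move. Take $n$ binary choices in series, each between lengths 0 and 1 in an unknown order. At the fixed threshold 0, only one of the $2^n$ paths is ever rewarded, so finding it takes $\Omega(2^n)$ trials.
3. The polynomial in $1/\epsilon$ has a large degree, which we have not tried to reduce. The result establishes polynomial-time solvability for fixed accuracy. We make no claim of practical speed and report no simulations.

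## 5. Conclusion

On an acyclic graph with independent edge lengths, end-to-end observations suffice to find, in polynomial time for fixed accuracy, a list of paths that approximately dominates every path. For bounded integer lengths, the one-bit responses used by learning automata suffice, and no deadline has to be relaxed. The algorithm is centralized. Whether a network of local automata can achieve the same guarantee remains open, and our results do not cover graphs with cycles when every trial must be loop-free.

## References

1. H. Beigy and M. R. Meybodi, "Utilizing distributed learning automata to solve stochastic shortest path problems," *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, vol. 14, pp. 591–615, 2006.
2. H. Frank, "Shortest paths in probabilistic graphs," *Operations Research*, vol. 17, pp. 583–599, 1969.
3. E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic shortest paths via quasi-convex maximization," in *Proc. ESA*, 2006.
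4. J. Li and A. Deshpande, "Maximizing expected utility for stochastic combinatorial optimization problems," in *Proc. FOCS*, 2011.
5. J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," in *Proc. STOC*, 2013.
6. A. De, "Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack," in *Proc. SODA*, 2018.
7. A. De, S. Khanna, and N. White, "Stochastic knapsack without relaxing the capacity," in *Proc. FOCS*, 2025.
8. B. Awerbuch and R. D. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.
9. A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina, "Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries," arXiv:2504.00461, 2025.
10. W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NIPS*, 2016.
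11. H. Hu, S. Samaranayake, and H. Jiang, "Online learning of reliable shortest paths: A combinatorial bandit approach," arXiv:2612.46123.
12. C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. FOCS*, 2000.
13. C. G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 9, pp. 290–308, 1968.
14. L. Le Cam, "On the distribution of sums of independent random variables," in *Bernoulli, Bayes, Laplace Anniversary Volume*, Springer, 1965.
15. A. Chen, J. Cao, and T. Bu, "Network tomography: Identifiability and Fourier domain estimation," in *Proc. INFOCOM*, 2007.
16. P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, pp. 1269–1283, 1990.
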